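# DEFICIENCY OF EFFICIENT INVERSE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We ask how much the unbiased inverse estimator of a linear functional can be improved in indirect density estimation. If its influence function is bounded and continuous, its mean square error can be lowered by $(4\pi^2/\ell^2+o(1))n^{-2}$, with at most a uniform loss of $o(n^{-2})$ anywhere. Here $\ell$ is the length of an exponential arc in the weak closure of the model. No estimator gains more along the whole arc, and the gain is of larger order when $\ell=0$. For deconvolution with standard normal errors and a functional of finite bandwidth $\sigma$, the best local uniform gain is $n^{-2}\exp\{(\sigma+o(1))\sqrt{\log n}\}$. Linear estimators gain only $O(n^{-2})$ in that problem. No smoothness of the signal is assumed.

*Key words and phrases:* inverse estimation, deconvolution, Hodges–Lehmann deficiency, second order efficiency, exponential tilting.

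## 1. Introduction

An indirect sampling model supplies observations from a density $p=K\theta$, where the operator $K$ is known and the density $\theta$ is not. Van Rooij, Ruymgaart and van Zwet [14] estimate a functional $\langle\theta,f\rangle$ by inverting $K$ with a spectral cut-off. They prove asymptotic efficiency for $f$ in a dense class $\mathcal L$, using a condition which makes the tangent space as large as under direct sampling. Söhl and Trabs [15] and Trabs [17] extended this theory, and Pensky [12] obtained minimax rates for general functionals. When the tangent space is that large, knowing that $p$ has the form $K\theta$ is worth nothing to first order. We determine what it is worth at the next order, where estimators are compared by their deficiency [9].

Two kinds of second order results are close to ours. For a normal mean in an interval of length $\ell$, Bickel [1] and Levit [10] found the correction $-4\pi^2/(\ell n)^2$ to the minimax risk. Ghosh and Sinha [5] and Levit [11] related such corrections in parametric models to differential inequalities. In infinite dimensions, Reiss [13] and Golubev and Levit [6], [7] studied the gain from smoothing the empirical distribution function under smoothness assumptions; see [3] for a semiparametric counterpart. The optimal estimators in [6], [7] are linear. In our problem the signal is an arbitrary density, and linear estimators can miss the order of the gain altogether. We know of no earlier determination of this gain for inverse estimators.

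Our estimators tilt the sample exponentially and test whether the tilted sample still fits the model. Section 2 contains the risk inequalities behind this construction. Section 3 gives the exact second order bound for a general operator. Section 4 treats deconvolution with a log-concave characteristic function and error tails $O(x^{-2})$. For band-limited functionals it gives upper and lower bounds with matching exponents. Section 5 treats the double exponential example of [14], normal and stable errors, and linear estimators.

We now specify the model. Let $\Theta$ be the class of square integrable densities, and let the linear operator $K$ map them to densities on a separable metric space $\mathbb E$. Let $\mathcal P$ be the weak closure of the set of laws with densities $K\theta$, $\theta\in\Theta$. This set is convex. The observations $X_1,\dots,X_n$ are i.i.d. with law $P\in\mathcal P$ and empirical measure $\mathbb P_n$. We write $Q\phi:=\int\phi\,dQ$.

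**Assumption A.** There is a bounded continuous real function $g$ such that $\langle\theta,f\rangle=Pg$ whenever $P$ has density $K\theta$.

The *inverse estimator* is $\bar g:=\mathbb P_ng$. It is unbiased with variance $\Delta^2(P)/n$, where $\Delta^2(P):=\operatorname{Var}_Pg$.

In deconvolution, $K\theta=r*\theta$ for a bounded symmetric density $r$ on $\mathbb R$ with characteristic function $\tilde r>0$. By tightness, $\mathcal P$ consists of all mixtures $r*\vartheta$ with $\vartheta$ a probability measure. The real members of the class $\mathcal L$ of [14] are the functions
$$f=r*g,\qquad g\ \text{real},\quad \tilde g\in L^1\cap L^2, \tag{1.1}$$
so Assumption A holds. The cut-off estimator of [14] converges to $\bar g$, uniformly in the data, as the cut-off is removed. If $\tilde f$ has compact support, the two coincide as soon as the cut-off has passed that support.

The *gain* of an estimator $T$ is
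$$G_n(T,P):=n^2\bigl\{\mathbf E_P(\bar g-Pg)^2-\mathbf E_P(T-Pg)^2\bigr\}. \tag{1.2}$$
We also write $G_n(T,\theta)$ when $P$ has density $K\theta$. The deficiency $d_n$ of $\bar g$ relative to $T$ is defined by $\Delta^2/(n+d_n)=\mathbf E_P(T-Pg)^2$. Thus $d_n\ge G_n/\Delta^2$, with asymptotic equivalence if $G_n=o(n)$. To exclude improvements of the Hodges type, we call a sequence $T_n$ *safe* if
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}G_n(T_n,P)\ge0. \tag{1.3}$$

By rescaling $g$ we may, and in all proofs do, assume $|g|\le1$. The letter $C$ denotes constants independent of $n$.

## 2. Tilted measures and preliminary inequalities

For a finite nonzero positive measure $Q$, define the probability measure $Q^t$ by
$$Q^t\phi:=Q(e^{tg}\phi)/Q(e^{tg}),\qquad t\in\mathbb R. \tag{2.1}$$
Then $(Q^t)^s=Q^{t+s}$. This is the least favorable family for a mean under direct sampling, which Efron [4] applied to $\mathbb P_n$. Throughout this section $|g|\le1$.

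The first lemma is a form of the Cramér–Rao argument of Hodges and Lehmann [8], with the weight used in [1], [10].

**Lemma 2.1.** *Let $P_t=h_tP$, $a\le t\le a+L$, be probability measures. Suppose that $h_t$, $1/h_t$ and $\partial_th_t$ are uniformly bounded and continuous in $t$. Put*
$$e_t:=g-P_tg-\partial_t\log h_t,\qquad w(t):=\sqrt{2/L}\,\sin\{\pi(t-a)/L\}.$$
*Then every estimator satisfies*
$$\int_a^{a+L}G_n(T,P_t)\,w^2(t)\,dt\le\frac{4\pi^2}{L^2}+n\sup_tP_te_t^2. \tag{2.2}$$

**Proof.** We may assume $\mathbf E_PT^2<\infty$, since otherwise all the gains are $-\infty$. Let $W:=n(T-\bar g)$ and $b(t):=\mathbf E_tW$. Then $b'=\mathbf E_tW\sum_i\partial_t\log h_t(X_i)$ and $P_te_t=0$. Hence
$$
\begin{aligned}
G_n(T,P_t)&=-2\mathbf E_tW\sum_i\{g(X_i)-P_tg\}-\mathbf E_tW^2\\
&=-2b'-b^2-2\operatorname{Cov}_t\Bigl(W,\sum_ie_t(X_i)\Bigr)-\operatorname{Var}_tW\\
&\le-2b'-b^2+nP_te_t^2.
\end{aligned}\tag{2.3}
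$$
Integration by parts gives
$$\int(-2b'-b^2)w^2=\int(4bww'-b^2w^2)\le4\int (w')^2=4\pi^2/L^2.\qquad∎$$

Let $u$ be a bounded functional of finite nonzero positive measures, with $u(cQ)=u(Q)$ for $c>0$ and with $u(\mathbb P_n)$ measurable. We call $u$ *smooth with constant $M$* if for each probability measure $Q$ there is a bounded measurable function $u'_Q$ such that
$$|u(Q+H)-u(Q)-Hu'_Q|\le M\|H\|^2 \tag{2.4}$$
for all signed measures $H$ with $Q+H\ge0$ and total variation $\|H\|\le\frac12$. The choices $H=tQ$ and $H=(e^{tg}-1)Q$ show that
$$Qu'_Q=0,\qquad \dot u(Q):=\frac d{dt}u(Q^t)\Big|_{t=0}=Q(gu'_Q). \tag{2.5}$$
The next lemma is a leave-one-out analogue of Stein's risk identity [16].

**Lemma 2.2.** *If $u$ is smooth with constant $M$ and $n\ge2$, then $T:=\bar g+u(\mathbb P_n)/n$ satisfies, for every $P$,*
$$\bigl|G_n(T,P)+\mathbf E_P\{2\dot u(\mathbb P_n)+u^2(\mathbb P_n)\}\bigr|\le4M/n. \tag{2.6}$$

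**Proof.** The measure $\mathbb P_n-\delta_{X_i}/n$ is independent of $X_i$. Therefore
$$\mathbf E\sum_i\{g(X_i)-Pg\}u(\mathbb P_n)=\mathbf E\sum_i\{g(X_i)-Pg\}\{u(\mathbb P_n)-u(\mathbb P_n-\delta_{X_i}/n)\}.$$
By (2.4) and (2.5), the last sum is within $2M/n$ of $\mathbb P_n\{(g-Pg)u'_{\mathbb P_n}\}=\dot u(\mathbb P_n)$. Now use the first line of (2.3). ∎

We shall build $u$ from test functions of the form
$$\psi(Q)=\Psi(Q\Phi). \tag{2.7}$$
Here $\Phi$ maps $\mathbb E$ continuously into the unit ball of a real separable Hilbert space. The function $\Psi$ is of class $C^2$, maps that ball into $[0,1]$, and has its first two derivatives bounded there by a number $m$.

**Lemma 2.3.** *For $Q,H$ as in (2.4), the first two derivatives of $h\mapsto\psi((Q+hH)^t)$ on $[0,1]$ are bounded by $4me^{2|t|}\|H\|$ and $32me^{4|t|}\|H\|^2$, respectively. The first derivative at $0$ is the $H$-integral of a function that is bounded by $4me^{2|t|}$ and does not depend on $H$. Moreover,*
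$$\mathbf E_P\|\mathbb P_n^t\Phi-P^t\Phi\|\le2e^{2|t|}n^{-1/2}. \tag{2.8}$$

**Proof.** Put $R(h):=(Q+hH)^t\Phi$ and $Z(h):=(Q+hH)e^{tg}\ge e^{-|t|}/2$. Then
$$R'=H\{e^{tg}(\Phi-R)\}/Z,\qquad R''=-2R'\,H(e^{tg})/Z,$$
and the first assertions follow by the chain rule. The difference in (2.8) equals $\mathbb P_n\{e^{tg}(\Phi-P^t\Phi)\}/\mathbb P_ne^{tg}$. Its numerator is an average of independent centered vectors of norm at most $2e^{|t|}$, and its denominator is at least $e^{-|t|}$. ∎

## 3. The second order bound and its attainment

For $P\in\mathcal P$ define
$$t_\pm(P):=\sup\{t\ge0:\ P^{\pm s}\in\mathcal P\text{ for }0\le s\le t\},\qquad \ell(P):=t_+(P)+t_-(P). \tag{3.1}$$
The *arc* through $P$ consists of the $P^t$ with $-t_-\le t\le t_+$. The length $\ell\in[0,\infty]$ is constant along the arc. We set $1/0=\infty$ and $1/\infty=0$.

**Theorem 3.1.** *Let Assumption A hold.*

(i) *For every $P\in\mathcal P$, every $n$ and every estimator, the infimum of the gain over the arc through $P$ is at most $4\pi^2/\ell^2(P)$.*

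(ii) *There is a safe sequence $T_n$ such that*
$$G_n(T_n,P)\longrightarrow\frac{4\pi^2}{\ell^2(P)}\qquad\text{for every }P\in\mathcal P. \tag{3.2}$$
*Moreover, $\liminf G_n(T_n,P_n)\ge4\pi^2/\ell^2(P)$ whenever $P_n\to P$ weakly in $\mathcal P$.*

**Proof.** For (i), apply Lemma 2.1 to compact subarcs, on which $e_t=0$.

For (ii) we first need a test for $\mathcal P$. By the Hahn–Banach theorem, for each probability measure $Q\notin\mathcal P$ there is a continuous $\phi$ with $|\phi|\le1$ and $Q\phi<0\le\inf_{\mathcal P}P\phi$. The weak topology on probability measures is second countable, so countably many such functions $\phi_1,\phi_2,\dots$ suffice. In (2.7) take
$$\Phi:=(2^{-j}\phi_j)_{j\ge1},\qquad \Psi(y):=\sum_j\max(-y_j,0)^3,$$
on the space of square summable sequences. Then $m=6$ will do, and $\psi$ vanishes exactly on $\mathcal P$. Also $\psi(Q^t)$ is jointly continuous in $t$ and $Q$.

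Next we construct smooth substitutes for $t_\pm$. For $\lambda\ge5$ let
$$\alpha_\pm(Q):=\int_0^\infty e^{-\lambda t}\psi(Q^{\pm t})\,dt,\qquad a_\pm:=-\frac1\lambda\log\bigl(\alpha_\pm+e^{-\lambda^2}\bigr). \tag{3.3}$$
Then $0\le\alpha_\pm\le\frac15$ and $1/\lambda\le a_\pm\le\lambda$. Differentiation gives $\dot\alpha_\pm=\pm(\lambda\alpha_\pm-\psi)$, so that
$$\dot a_\pm=\mp\bigl(1-e^{\lambda a_\pm-\lambda^2}\bigr)\qquad\text{on }\mathcal P. \tag{3.4}$$
Define
$$u_\lambda:=F(a_+,a_-),\qquad F(a,b):=\frac{2\pi}{a+b}\cot\frac{\pi b}{a+b}. \tag{3.5}$$
This is a smooth function of $(\alpha_+,\alpha_-)\in[0,\frac15]^2$. As $\lambda>4$, Lemma 2.3 allows two differentiations under the integral in (3.3). Hence $u_\lambda$ is smooth, with a constant depending only on $\lambda$.

With $x:=\pi b/(a+b)$, the partial derivatives of $F$ satisfy
$$2(F_a-F_b)-F^2=\frac{4\pi^2}{(a+b)^2},\qquad F_a=\frac{2\pi}{(a+b)^2}\cdot\frac{x-\sin x\cos x}{\sin^2x}.$$
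The last fraction is at most $C(\pi-x)^{-2}$, whence $|F_a|\le Ca^{-2}$. Since $F(a,b)=-F(b,a)$, also $|F_b|\le Cb^{-2}$. The convex function $a^{-2}e^{\lambda a-\lambda^2}$ is $O(\lambda^{-2})$ at both ends of $[1/\lambda,\lambda]$, and therefore throughout. By (3.4), uniformly on $\mathcal P$,
$$D_\lambda:=-2\dot u_\lambda-u_\lambda^2=\frac{4\pi^2}{(a_++a_-)^2}+O(\lambda^{-2}).$$

On all probability measures, $D_\lambda$ is a Lipschitz function of $(\alpha_+,\alpha_-,\psi)$. By Lemma 2.2 and (2.8), the gain of $\bar g+u_\lambda(\mathbb P_n)/n$ therefore differs from $D_\lambda(P)$ by at most $C_\lambda n^{-1/2}$, for all $P$. Choose $\lambda=\lambda(n)\to\infty$ so slowly that this bound tends to zero, and call the resulting estimator $T_n$. Then
$$\sup_{P\in\mathcal P}\Bigl|G_n(T_n,P)-\frac{4\pi^2}{\{a_+(P)+a_-(P)\}^2}\Bigr|\longrightarrow0. \tag{3.6}$$
In particular, $T_n$ is safe.

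It remains to find the limits of $a_\pm$. Since $\alpha_+(P)\le e^{-\lambda t_+(P)}$, we have $\liminf a_+(P)\ge t_+(P)$. Now let $P_n\to P$ and $t>t_+(P)$. Then $\psi(P^s)>0$ for some $s\in(0,t)$. By joint continuity, $s\mapsto\psi(P_n^s)$ is bounded away from zero on a fixed subinterval of $(0,t)$ for large $n$. Thus $\alpha_+(P_n)\ge ce^{-\lambda t}$ with $c>0$, which gives $\limsup a_+(P_n)\le t_+(P)$. The same holds for $a_-$, and both claims follow from (3.6). ∎

**Corollary 3.1.** *If in addition $\mathcal P$ is weakly compact, then*
$$\sup_T\inf_{P\in\mathcal P}G_n(T,P)\longrightarrow 4\pi^2\big/\sup_{P\in\mathcal P}\ell^2(P).$$

**Proof.** Use (i), and apply the last assertion of (ii) along convergent subsequences of near minimizers. ∎

The limit (3.2) cannot be raised on part of an arc without a loss on another part. Indeed, let $0<\ell<\infty$, and suppose that a safe sequence has $\liminf G_n\ge4\pi^2/\ell^2$ throughout the arc. Then (2.2) and Fatou's lemma force equality at almost every point of it.

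## 4. Growth of the deficiency in deconvolution

Theorem 3.1 gives no rate when the arcs degenerate. We now obtain rates for convolution operators.

**Assumption B.** The symmetric density $r$ satisfies $r(x)\le C(1+x^2)^{-1}$, and $\tilde r=e^{-\omega}$ with $\omega$ finite and convex.

Then $\omega$ is strictly increasing and superadditive on $[0,\infty)$, and $\omega(s)/s$ is nondecreasing there. Let $f\neq0$ be as in (1.1). Its *bandwidth* is
$$\sigma:=\sup\{|s|:\ s\in\operatorname{supp}\tilde f\}\in(0,\infty],$$
which is also the bandwidth of $g$. Define $A_n$ by $\tilde r(A_n)=n^{-1/2}$, $A_n>0$. For $n$ so large that $A_n\ge1$, put
$$\gamma_n(a):=\max_{1\le s\le A_n}s^{-2}e^{2a\omega(s)/s}\ \ge1,\qquad a>0. \tag{4.1}$$

**Theorem 4.1.** *Let Assumption B hold, and let $f\ne0$ be as in (1.1).*

(i) *Let $\sigma<a<\infty$, and let $\mathcal O$ be a nonempty subset of $\Theta$ that is open for the $L^1$-distance. Then*
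$$\sup_T\inf_{\theta\in\mathcal O}G_n(T,\theta)=O(\gamma_n(a)).$$

(ii) *Let $0<a<\sigma$, and suppose that $\gamma_n(a)\to\infty$. There is a safe sequence $T_n$ such that, for every $v>0$ and all sufficiently large $n$,*
$$G_n(T_n,P)\ge\tfrac13\gamma_n(a)\qquad\text{for all }P\in\mathcal P\text{ with }\Delta^2(P)\ge v.$$

Part (i) rests on an approximate arc, built from the following perturbations.

**Lemma 4.1.** *Under the conditions of part (i), there are $\theta_0\in\mathcal O$, a constant $c\ge2$ and real functions $\xi_j$ such that, with $p_0:=r*\theta_0$ and $C$ independent of $j$,*
$$r*\xi_j=g^jp_0,\qquad|\xi_j|\le Cj\,e^{\omega(j\sigma+c)}\theta_0,\qquad j\ge1. \tag{4.2}$$

**Proof.** The function $x^{-2}\sin^2x+(x+\pi/2)^{-2}\cos^2x$ has compact spectrum and lies between two positive multiples of $(1+x^2)^{-1}$. Convolving its normalized dilates with compactly supported densities gives an $L^1$-dense set of densities with the same two properties. Choose $\theta_0\in\mathcal O$ from this set, with spectrum in $[-b,b]$. Then $|g^jp_0|\le C(1+x^2)^{-1}$, and $g^jp_0$ has spectrum in $[-R,R]$, where $R:=j\sigma+b$.

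Let $\zeta_j$ be even, equal to $1$ on $[-R,R]$ and to $0$ outside $[-R-1,R+1]$, and bounded in $C^2$ uniformly in $j$. On the larger interval, the convex function $e^\omega$, its derivative, and the variation of its derivative are at most $2e^{\omega(R+2)}$. So $\zeta_je^\omega$ and its second distributional derivative have total mass at most $Cje^{\omega(R+2)}$. The inverse Fourier transform $v_j$ of $\zeta_je^\omega$ therefore satisfies
$$|v_j(x)|\le Cje^{\omega(R+2)}(1+x^2)^{-1}.$$
Take $\xi_j:=v_j*(g^jp_0)$ and $c:=b+2$. ∎

**Proof of Theorem 4.1 (i).** Put $\tau:=\delta\gamma_n(a)^{-1/2}$ and $k:=\lceil A_n/a\rceil$, where $\delta\le\frac12$ is a small constant. If $1\le s\le\min(A_n,ja)$, then (4.1) gives
$$e^{\omega(s)}\le\bigl(e^{a\omega(s)/s}\bigr)^j\le\bigl(ja\,\gamma_n(a)^{1/2}\bigr)^j,$$
and consequently
$$e^{\omega(s)}\tau^j/j!\le(ea\delta)^j. \tag{4.3}$$
Because $a>\sigma$, for large $n$ this applies to $s=j\sigma+c$ whenever $j_0\le j\le k$, with $j_0$ fixed. For $j<j_0$ we use $\tau\le\delta$. By (4.2), for small $\delta$,
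$$\sum_{j=1}^k\tau^j|\xi_j|/j!\le C\delta\,\theta_0 .$$

Let $E_k(x):=\sum_{j=0}^kx^j/j!$, and let $P_0$ have density $p_0$. If $\delta$ is small enough, then
$$\theta_t:=\Bigl(\theta_0+\sum_{j=1}^kt^j\xi_j/j!\Bigr)\Big/P_0E_k(tg),\qquad|t|\le\tau,$$
are densities in $\mathcal O$. The corresponding laws of the observations are $P_t=h_tP_0$ with $h_t=E_k(tg)/P_0E_k(tg)$.

For this family, $e_t$ in Lemma 2.1 is the centered version of $g(tg)^k/\{k!E_k(tg)\}$, and $E_k(tg)\ge\frac13$. By (4.3) with $j=k$ and $s=A_n$,
$$nP_te_t^2\le9n(\tau^k/k!)^2\le9(ea\delta)^{2k}\le9.$$
Lemma 2.1 now bounds the infimum of the gain by $\pi^2\tau^{-2}+9$. ∎

Part (ii) uses the fact that the spectrum of $g^jp$ must spread as $j$ increases, whatever the mixing distribution may be.

**Lemma 4.2.** *Suppose that $\omega(y)/y\to\infty$ as $y\to\infty$. Let $p=p_n$ be the densities of laws in $\mathcal P$ with $\Delta^2\ge v>0$. Let numbers $s,\Omega$ and integers $k$ depend on $n$ in such a way that*
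$$s\to\infty,\qquad\Omega/s\to\infty,\qquad s/k\to b\in(0,\infty).$$
*Let $S$ be a Fourier multiplier with values in $[0,1]$, equal to $1$ on $[-s,s]$ and to $0$ outside $[-s-1,s+1]$. If*
$$\max_{0\le j\le k}\|(I-S)(g^jp)\|_2\le e^{-c\Omega}\qquad\text{for some fixed }c>0, \tag{4.4}$$
*then $\sigma\le b$.*

**Proof.** Since $|\tilde p|\le e^{-\omega}$, the $p_n$ extend to entire functions which are locally uniformly bounded on $\mathbb C$ and uniformly bounded on $\mathbb R$. Pass to a subsequence with limit $p_*$. As $g\in L^2$, dominated convergence gives $\int g^2p_*\ge v$. Thus $p_*\not\equiv0$.

Put $q_j:=S(g^jp)$. These functions are entire, and $q_0\to p_*$ locally uniformly. Since $\|g^jp\|_1\le1$,
$$|q_j(z)|\le Cs\,e^{(s+1)|\operatorname{Im}z|}. \tag{4.5}$$
Consider $F_j:=q_0q_{j+1}-q_1q_j$ for $1\le j<k$. The identity $p\cdot g^{j+1}p=gp\cdot g^jp$, together with (4.4) and (4.5), gives $\|F_j\|_2\le Cse^{-c\Omega}$. The spectrum of $F_j$ lies in $[-2s-2,2s+2]$, so
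$$|F_j(z)|\le Cs^{3/2}\exp\{(2s+2)|\operatorname{Im}z|-c\Omega\}.$$
Hence $k\max_j|F_j|\to0$ locally uniformly on $\mathbb C$.

Fix a compact set without zeros of $p_*$, and put $R:=q_1/q_0$ on it. Iterating $q_{j+1}=Rq_j+F_j/q_0$ gives
$$q_k=R^kq_0+\sum_{j=1}^{k-1}R^{k-1-j}F_j/q_0 .$$
Wherever $|R|\ge1$, it follows that $|q_k|\ge|R|^k(|q_0|-o(1))$. Taking $k$th roots and using (4.5), we obtain
$$|R(z)|\le(1+o(1))e^{b|\operatorname{Im}z|} \tag{4.6}$$
uniformly on the compact set. Where $|R|<1$, this bound is trivial.

Thus the functions $q_1$ are uniformly bounded on each circle that avoids the zeros of $p_*$. By the maximum principle, a further subsequence converges to an entire function $q_*$. By (4.6), $|q_*(z)|\le e^{b|\operatorname{Im}z|}|p_*(z)|$ everywhere. By (4.4), $q_*=gp_*$ on $\mathbb R$. Therefore $q_*/p_*$ is an entire extension of $g$ of exponential type at most $b$. Since $g\in L^2$, the Paley–Wiener theorem places its spectrum in $[-b,b]$. ∎

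**Proof of Theorem 4.1 (ii).** *Choice of constants.* Let $s=s(n)$ attain the maximum in (4.1), and put $\Omega:=\omega(s)$. Since $\gamma_n(a)\to\infty$, we have $s\to\infty$ and $\Omega/s\to\infty$. In particular $\omega(y)/y\to\infty$. Also $n\ge e^{2\Omega}$.

Fix $b\in(a,\sigma)$ and $\beta\in(a/b,1)$, and put
$$k:=\lceil s/b\rceil,\qquad\tau:=\gamma_n(a)^{-1/2}=se^{-a\Omega/s},\qquad\varepsilon:=e^{-\beta\Omega}.$$
Then $\tau\le1$. Since $s^k/k!=e^{O(s)}$,
$$k=o(\Omega),\qquad\tau^{-1}=e^{o(\Omega)},\qquad\tau^k/k!=e^{-(a/b+o(1))\Omega}. \tag{4.7}$$

*The test.* Let $S$ have the multiplier $\mathbf 1_{[-s-1/2,\,s+1/2]}*\mathbf 1_{[-1/2,\,1/2]}$. By the Cauchy–Schwarz inequality, its convolution kernel has $L^1$-norm at most $\sqrt{2s+1}$. Define
$$\phi_{j,y}:=(I-S)(g^je^{iy\,\cdot}),\qquad1\le j\le k,\quad y\in\mathbb R.$$
Let $\Phi(x)$ be the function $(j,y)\mapsto\phi_{j,y}(x)/(C_0s)$. We regard it as an element of the complex $L^2$-space for counting measure times $\tilde r(y)\,dy$, viewed as a real Hilbert space. The constant $C_0$ is chosen so that $\|\Phi\|\le1$.

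Let $P\in\mathcal P$ have density $p=r*\vartheta$. Superadditivity of $\omega$ gives the first of the bounds
$$\|(I-S)p\|_2\le Ce^{-\Omega},\qquad\|P\Phi\|\le Ce^{-\Omega}. \tag{4.8}$$
The second follows from $|P\phi_{j,y}|\le\|(I-S)p\|_2\|g\|_2$. Fourier inversion for $p$ yields
$$(I-S)(g^jp)=\frac1{2\pi}\int\phi_{j,y}\,\tilde\vartheta(-y)\tilde r(y)\,dy .$$
Since $0\le I-S\le I$ and $|\tilde\vartheta|\le1$, for $1\le j\le k$ we obtain
$$\|(I-S)(g^jp)\|_2^2\le\langle g^jp,(I-S)(g^jp)\rangle\le Cs\,\|P(g^j\Phi)\|. \tag{4.9}$$

Fix a $C^2$ function $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$. The test function $\psi(Q):=\chi(\|Q\Phi\|^2/\varepsilon^2)$ has the form (2.7) with $m\le C\varepsilon^{-2}$.

*The estimator.* Let $T_n:=\bar g+u(\mathbb P_n)/n$, where
$$u(Q):=-\frac1{2\tau^2}\int_{-\tau}^\tau\operatorname{sgn}(t)\Bigl(1-\frac{|t|}\tau\Bigr)\psi(Q^t)\,dt. \tag{4.10}$$
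Write $\bar\psi(Q):=(2\tau)^{-1}\int_{-\tau}^\tau\psi(Q^t)\,dt$. Direct calculation gives $\dot u=\tau^{-2}(\psi-\bar\psi)$ and $|u|\le\bar\psi/\tau$. Hence
$$-2\dot u-u^2\ge\tau^{-2}(\bar\psi-2\psi).$$
By Lemma 2.3, $u$ is smooth with constant $M\le C\tau^{-1}\varepsilon^{-2}$, which is $o(n)$ by (4.7). By (4.8) and Markov's inequality,
$$\tau^{-2}\mathbf E_P\psi(\mathbb P_n)\le\tau^{-2}\varepsilon^{-2}\bigl(\|P\Phi\|^2+n^{-1}\bigr)\le e^{-(2-2\beta+o(1))\Omega}.$$
Lemma 2.2 now shows that, uniformly on $\mathcal P$,
$$G_n(T_n,P)\ge\gamma_n(a)\,\mathbf E_P\bar\psi(\mathbb P_n)-o(1). \tag{4.11}$$
In particular, $T_n$ is safe.

*The power of the test.* We claim that for large $n$ and all $P\in\mathcal P$ with $\Delta^2(P)\ge v$, the set
$$J:=\{t\in[-\tau,\tau]:\ \|P^t\Phi\|\le3\varepsilon\}$$
has Lebesgue measure at most $\tau$. This will finish the proof. Indeed, $\varepsilon\sqrt n\to\infty$, so (2.8) gives $\mathbf E_P\psi(\mathbb P_n^t)\to1$ uniformly for $t\in[-\tau,\tau]\setminus J$. The expectation in (4.11) is then at least $\frac12-o(1)$.

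Suppose that the claim fails along a subsequence, for laws $P=P_n$. Write
$$P(e^{tg}\Phi)=\sum_{j\ge0}m_jt^j/j!,\qquad m_j:=P(g^j\Phi),\quad\|m_j\|\le1.$$
On $J$, the Taylor polynomial of degree $2k-1$ has norm at most $C\{\varepsilon+(\tau^k/k!)^2\}$.

We use two classical polynomial inequalities (see [2]). A real polynomial of degree $d$ which is bounded by $1$ on a subset of $[-1,1]$ of measure at least $1$ is bounded by $8^d$ on $[-1,1]$ (Remez). A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has coefficients at most $(1+\sqrt2)^d$ in modulus (Bernstein). Apply these, in the variable $t/\tau$, to the inner products of the Taylor polynomial with unit vectors. Since $\tau^j/j!\ge\tau^k/k!$ for $j\le k$, we get
$$\max_{j\le k}\|m_j\|\le C^k\Bigl(\frac{\varepsilon\,k!}{\tau^k}+\frac{\tau^k}{k!}\Bigr).$$
By (4.7) and $\beta>a/b$, the right side is eventually at most $e^{-c\Omega}$ for some $c>0$. Together with (4.8) and (4.9), this gives (4.4) with a smaller $c$. Lemma 4.2 yields $\sigma\le b$, a contradiction. ∎

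## 5. Examples

**A. Double exponential errors.** Let $r(x)=\frac12e^{-|x|}$, as in Section 5 of [14], and let $f\ne0$ satisfy (1.1). The logarithm of every density $r*\vartheta$ has Lipschitz constant at most $1$. Comparing two points of an arc gives $\ell(P)\le2/\operatorname{Lip}(g)$. The estimator of Theorem 3.1 therefore has limiting gain at least
$$\pi^2\operatorname{Lip}(g)^2>0\qquad\text{at every signal}.$$

The limit can be computed. Suppose that $g$ has two bounded continuous derivatives, and let $p=r*\theta$ with $\theta\in\Theta$ positive almost everywhere. Since $K^{-1}q=q-q''$,
$$K^{-1}(e^{tg}p)=e^{tg}p\,\{\xi-t\zeta-t^2(g')^2\},\qquad\xi:=\theta/p,\quad\zeta:=g''+2g'p'/p.$$
This function is in $L^1\cap L^2$, and $P^t\in\mathcal P$ exactly when it is nonnegative. So the arc stays within the original model $K\Theta$. Solving the quadratic inequality gives
$$\frac1{t_\pm}=\operatorname*{ess\,sup}\frac{\pm\zeta+\sqrt{\zeta^2+4\xi(g')^2}}{2\xi}. \tag{5.1}$$
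For the signal $\theta=r$ considered in [14], $\xi(x)=2/(1+|x|)$. If $g$ is a Schwartz function, both suprema are then finite. The deficiency of $\bar g$ relative to the estimator of Theorem 3.1 tends in that case to the finite positive number $4\pi^2/\{(t_++t_-)^2\Delta^2\}$.

**B. Normal and stable errors.** Let Assumption B hold, and let $f\ne0$ satisfy (1.1). Let $\mathcal O\subset\Theta$ be a nonempty $L^1$-open set on which $\Delta^2$ is bounded away from zero. For positive $r$, every sufficiently small ball about a given signal qualifies. Put
$$\Gamma_n:=\sup_T\inf_{\theta\in\mathcal O}G_n(T,\theta),\qquad\kappa:=\limsup_{s\to\infty}\frac{\omega(s)}{s\log s}.$$

**Corollary 5.1.** *If $\sigma<\infty$, then $\Gamma_n$ is bounded when $\sigma\kappa<1$ and tends to infinity when $\sigma\kappa>1$. If $\omega(s)/(s\log s)\to\infty$, then for every $\sigma\in(0,\infty]$,*
$$\frac{A_n\log\Gamma_n}{\log n}\longrightarrow\sigma. \tag{5.2}$$

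**Proof.** The nondecreasing sequence $\gamma_n(a)$ is bounded if $a\kappa<1$ and unbounded if $a\kappa>1$. Since $\omega(s)/s$ is nondecreasing,
$$\frac{a\log n}{A_n}-2\log A_n\le\log\gamma_n(a)\le\frac{a\log n}{A_n}.$$
Under the last hypothesis, $\log A_n=o(A_n^{-1}\log n)$. Apply Theorem 4.1 and let $a$ approach $\sigma$. ∎

For band-limited functionals the deficiency thus changes character when $\tilde r$ decays like $e^{-c|s|\log|s|}$. For Cauchy and logistic errors, $\Gamma_n$ is bounded. For $\tilde r(s)=e^{-|s|^\alpha}$ with $1<\alpha\le2$, we have $\log\Gamma_n\sim2\sigma(\frac12\log n)^{1-1/\alpha}$. For standard normal errors,
$$\Gamma_n=\exp\bigl\{(\sigma+o(1))\sqrt{\log n}\bigr\}. \tag{5.3}$$

By Theorem 4.1 (ii), with normal errors and any nonzero real $f\in\mathcal L$, the inverse estimator has infinite deficiency at every signal relative to a single safe sequence. When $\sigma=\infty$, (5.2) is only a lower bound on the growth of $\Gamma_n$, and we do not determine its order.

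**C. Linear estimators.** Spectral cut-off, Tikhonov and kernel estimators with nonrandom tuning all have the form $\mathbb P_nh$, where $h$ may depend on $n$. None of them attains (5.3).

**Theorem 5.1.** *Let Assumption B hold with $\omega$ of at most polynomial growth. Let $f\neq0$ satisfy (1.1) with $\sigma<\infty$, and let $\mathcal O\subset\Theta$ be nonempty and $L^1$-open. Then*
$$\sup_n\ \sup_h\ \inf_{\theta\in\mathcal O}G_n(\mathbb P_nh,\theta)<\infty,$$
*where $h$ ranges over all measurable real functions.*

**Proof.** Suppose that the infimum is $\Gamma>0$, and put $w:=n(g-h)$. For laws $P$ arising from $\mathcal O$, we have $w\in L^2(P)$, and the gain equals $2\operatorname{Cov}_P(g,w)-(Pw)^2-n^{-1}\operatorname{Var}_Pw$. Hence
$$\Gamma+(Pw)^2\le2|P(gw)|+2|Pw|. \tag{5.4}$$
Let $P_0$ have the density $p_0$ of Lemma 4.1, and put $b_j:=\max_{0\le i\le j}|P_0(g^iw)|$. This sequence is bounded by $P_0|w|$. At $P_0$, (5.4) gives $\Gamma+b_0^2\le4b_1$.

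Let $\delta_j:=\delta j^{-1}e^{-\omega(j\sigma+c)}$ with a small constant $\delta\le\frac12$. By (4.2), both probability measures proportional to $(1\pm\delta_jg^j)P_0$ arise from $\mathcal O$. For one of them $|Pw|\ge\frac23\delta_j|P_0(g^jw)|$, and for both the right side of (5.4) is at most $12b_{j+1}$. As $\delta_j$ decreases and $b_j$ increases, it follows that
$$\delta_j^2b_j^2\le27\,b_{j+1},\qquad j\ge1.$$
Iterating, and using the boundedness of $b_j$, we find
$$\log(\Gamma/4)\le\log b_1\le\sum_{j\ge1}2^{-j}\log(27\delta_j^{-2}).$$
The series converges and depends on neither $n$ nor $h$. ∎

## REFERENCES

1. Bickel P. J. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. — Ann. Statist., 1981, v. 9, p. 1301–1309.
2. Borwein P., Erdélyi T. Polynomials and Polynomial Inequalities. New York: Springer-Verlag, 1995.
3. Dalalyan A. S., Golubev G. K., Tsybakov A. B. Penalized maximum likelihood and semiparametric second-order efficiency. — Ann. Statist., 2006, v. 34, p. 169–201.
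4. Efron B. Nonparametric standard errors and confidence intervals. — Canad. J. Statist., 1981, v. 9, p. 139–172.
5. Ghosh J. K., Sinha B. K. A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. — Ann. Statist., 1981, v. 9, p. 1334–1338.
6. Golubev G. K., Levit B. Ya. On the second order minimax estimation of distribution functions. — Math. Methods Statist., 1996, v. 5, p. 1–31.
7. Golubev G. K., Levit B. Ya. Asymptotically efficient estimation for analytic distributions. — Math. Methods Statist., 1996, v. 5, p. 357–368.
8. Hodges J. L., Lehmann E. L. Some applications of the Cramér–Rao inequality. — Proc. Second Berkeley Symp. Math. Statist. Probab., 1951, p. 13–22.
9. Hodges J. L., Lehmann E. L. Deficiency. — Ann. Math. Statist., 1970, v. 41, p. 783–801.
10. Levit B. Ya. On asymptotic minimax estimates of the second order. — Theory Probab. Appl., 1980, v. 25, p. 552–568.
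11. Levit B. Ya. Minimax estimation and positive solutions of elliptic equations. — Theory Probab. Appl., 1982, v. 27, p. 563–586.
12. Pensky M. Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. — Ann. Statist., 2017, v. 45, p. 1516–1541.
13. Reiss R.-D. Nonparametric estimation of smooth distribution functions. — Scand. J. Statist., 1981, v. 8, p. 116–119.
14. van Rooij A. C. M., Ruymgaart F. H., van Zwet W. R. Asymptotic efficiency of inverse estimators. — Teor. Veroyatnost. i Primenen., 1999, v. 44, p. 826–844.
15. Söhl J., Trabs M. A uniform central limit theorem and efficiency for deconvolution estimators. — Electron. J. Statist., 2012, v. 6, p. 2486–2518.
16. Stein C. M. Estimation of the mean of a multivariate normal distribution. — Ann. Statist., 1981, v. 9, p. 1135–1151.
17. Trabs M. Information bounds for inverse problems with application to deconvolution and Lévy models. — Ann. Inst. H. Poincaré Probab. Statist., 2015, v. 51, p. 1620–1650.
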